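\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\title{\LARGE\bfseries Differential Games with Signal Revelation at a General Target: the Value for Non-grazing Priors and Its Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{mdef}{Definition}[section]
\newtheorem{mlem}{Lemma}[section]
\newtheorem{mprps}{Proposition}[section]
\newtheorem{mthm}{Theorem}[section]
\newtheorem{mcor}{Corollary}[section]
\newtheorem{mrmk}{Remark}[section]
\newtheorem{massum}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\be}{\mathbf e}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\intK}{\operatorname{int}K}
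\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\maketitle

\begin{center}\bfseries Abstract:\end{center}
We study a zero-sum differential game in which neither player knows the random initial state, and the current state becomes public when the trajectory first meets a closed target. Wu proved that the value exists for compactly supported priors when revelation is triggered by an increasing scalar variable, and characterized it by an equation whose boundary datum is the upper value itself. We allow arbitrary bounded Lipschitz dynamics and costs, under the same integral Isaacs condition. We prove that the value exists for every \emph{non-grazing} prior. This class contains all priors in Wu's model and, for targets with an interior cone condition, all absolutely continuous priors, with no transversality assumption. On non-grazing sub-probability measures, the value is the unique bounded viscosity solution of a Hamilton-Jacobi-Isaacs equation whose only boundary datum is the value under complete information. Finally, for $C^1$ dynamics and targets with the cone condition, with additional publicly known coordinates allowed, a prior gives a value in every game if and only if it is a Dirac mass or vanishes on all Lipschitz graphs.

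\section*{Introduction}

We consider a zero-sum differential game whose state is hidden from both players until it reaches a closed target $K\subset\R^d$. The state obeys
\begin{equation}\label{dyn}
\dot z(t)=F\big(z(t),u(t),v(t)\big),\qquad z(0)=z_0\in\R^d,
\end{equation}
where the controls take values in compact metric spaces $\U$ and $\V$. The cost is
\begin{equation}
J(z_0,u,v)=\int_0^\infty e^{-\lambda t}\ell\big(z(t),u(t),v(t)\big)\,dt .
\end{equation}
For a Borel probability measure $\mu$ on $\R^d$, called the prior, the game $\mathcal G(\mu)$ has the following rules.
\begin{enumerate}
\item The point $z_0$ is drawn with law $\mu$. The players know $\mu$ and the data of the game, but not $z_0$.
\item Player 1 selects $u$ to minimize the expected cost, and Player 2 selects $v$ to maximize it. Past actions are public.
\item When $z(t)$ first belongs to $K$, if it ever does, both players are told the current state.
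\end{enumerate}

Repeated games with symmetric information and public signals go back to \cite{KZ,Forges}. Differential games with a random initial state and no signal during the play were studied in \cite{CQ}, and in \cite{CJQ,JQ} with asymmetric information. Revelation at a hitting time was treated by Wu for finitely many initial states in \cite{Wu18,Wu21}. The closest work is \cite{Wu}, which deals with the model
\begin{equation}\label{wu}
\begin{gathered}
z=(x,y)\in\R^{d-1}\times\R,\qquad F=\big(f(x,u,v),g(y,u,v)\big),\\
K=\{y\ge M_0\},\qquad g\ge0,\qquad g>0\ \text{ for }y\le M_0 .
\end{gathered}
\end{equation}
Theorem 3.1 of \cite{Wu} gives a value $V(\mu)$ when $\mu$ has compact support. Theorem 5.1 there characterizes the extended value $\Phi\mapsto V(\Phi\sharp\mu)$ as the unique Lipschitz viscosity solution of a Hamilton-Jacobi-Isaacs equation. It assumes in addition a compact invariant set, Lipschitz dependence of $F$ on the actions, and a discount rate larger than the Lipschitz constants.

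These results have two limitations. First, the proof of existence needs a hitting time that is continuous in the initial state, and this fails once trajectories can touch the target without entering it. Second, the equation of \cite{Wu} holds only while the whole support of $\Phi\sharp\mu$ lies outside $K$. At all other $\Phi$ the solution is required to equal the upper value. The value of the game from the first possible revelation onwards is therefore an input of that characterization.

Our goal is to remove both limitations. We call a measure \emph{non-grazing} if, under each relaxed control, almost every initial state has the same hitting time for $K$ and for its interior. For bounded Lipschitz data, any $\lambda>0$, and the Isaacs condition of \cite{Wu}, we prove the following.
\begin{itemize}
\item The game has a value for every non-grazing prior (Theorem \ref{thm_value}). In the model \eqref{wu} every prior is non-grazing. If $K$ satisfies an interior cone condition, every prior that vanishes on Lipschitz images of $\R^{d-1}$ is non-grazing, whatever the dynamics (Proposition \ref{prps_crit}).
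\item For $C^1$ dynamics and targets with the cone condition, with publicly known coordinates allowed, the priors for which every game has a value are exactly the Dirac masses and the measures that vanish on Lipschitz graphs (Theorem \ref{thm_iff}). Strategies are pure, as in \cite{Wu}.
\item On non-grazing sub-probability measures carried by $\R^d\setminus K$, the value is the unique bounded viscosity solution of a Hamilton-Jacobi-Isaacs equation (Theorem \ref{thm_main}). The only boundary datum is the complete-information value on $\partial K$, and competing solutions need not be continuous. In the model \eqref{wu}, this determines the extended value at every $\Phi$, without the additional assumptions listed above (Corollary \ref{cor_wu}). Our equation is posed on measures, so the notion of solution differs from that of \cite{Wu}.
\end{itemize}

Approximation by finitely supported priors, the method of \cite{Wu}, is not available, because those priors may have no value. We use instead the extremal shift of Krasovskii and Subbotin \cite{KS}, which Averboukh \cite{Av} adapted to mean field type games. Uniqueness is proved by a version of proximal aiming \cite{CLSW,Sub} that allows mass to be removed at the boundary. Comparing the hitting times of a set and of its interior is classical in exit-time problems \cite{BP}. Cardaliaguet, Jackson and Souganidis \cite{CJS} studied an equation on sub-probability measures with a Dirichlet condition on the linear derivative. Their setting has nondegenerate diffusion, a convex Hamiltonian and a smooth domain, none of which is present here.

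Section 1 contains the assumptions and the criteria for non-grazing. Section 2 defines the strategies and the value functions. Section 3 proves the existence theorem and its converse. Section 4 gives the dynamic programming inequalities, and Section 5 the characterization of the value.

\section{Preliminaries and Assumptions}

We write $\Omega=\R^d\setminus K$. Let $\M$ be the set of nonnegative Borel measures $m$ on $\R^d$ with total mass $|m|\le1$, endowed with narrow convergence, and let $\M(\Omega)=\{m\in\M:m(K)=0\}$. We write $\la f,m\ra=\int f\,dm$, and $\Phi\sharp m$ for the image of $m$ under $\Phi$. The constants $C$ and $C_T$ may change from line to line.

\subsection{Dynamics and Payoff}

The following assumptions, and condition \eqref{IC} below, hold throughout.

\begin{massum}\label{assum}
The maps $F:\R^d\times\U\times\V\to\R^d$ and $\ell:\R^d\times\U\times\V\to\R$ are bounded, continuous, and $L$-Lipschitz in $z$. The set $K$ is closed, and $\lambda>0$.
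\end{massum}

Put $M=\|\ell\|_\infty/\lambda$. The sets $\mathcal U$ and $\mathcal V$ of measurable controls carry the $L^1_{loc}$ topology. A \emph{relaxed control} is a measurable family $\sigma=(\sigma_t)_{t\ge0}$ of probability measures on $\U\times\V$. Pairs $(u,v)$ are special cases. For a function $\psi$ on $\U\times\V$ we write $\psi(\sigma_t)=\int\psi\,d\sigma_t$. Convergence $\sigma^n\to\sigma$ means that
\[
\int_0^T\psi_t(\sigma^n_t)\,dt\to\int_0^T\psi_t(\sigma_t)\,dt\quad\text{for all }T>0,\ \psi\in L^1\big(0,T;C(\U\times\V)\big).
\]
Let $Z^\sigma_t$ be the flow of $\dot z=F(z,\sigma_t)$. It is a bi-Lipschitz homeomorphism of $\R^d$. Set
\[
I^\sigma_t(z)=\int_0^te^{-\lambda s}\ell\big(Z^\sigma_s(z),\sigma_s\big)\,ds .
\]
We use two standard facts \cite{Warga}. The set of relaxed controls is sequentially compact. If $(z_n,\sigma^n)\to(z,\sigma)$, then $Z^{\sigma^n}_t(z_n)\to Z^\sigma_t(z)$ and $I^{\sigma^n}_t(z_n)\to I^\sigma_t(z)$, locally uniformly in $t$.

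With $\inf\emptyset=\infty$, define
\[
\T(z,\sigma)=\inf\{t\ge0:Z^\sigma_t(z)\in K\},\qquad \T^\circ(z,\sigma)=\inf\{t\ge0:Z^\sigma_t(z)\in\intK\}.
\]
Since $K$ is closed and $\intK$ is open, $(z_n,\sigma^n)\to(z,\sigma)$ implies
\begin{equation}\label{semi}
\T(z,\sigma)\le\liminf_n\T(z_n,\sigma^n)\le\limsup_n\T^\circ(z_n,\sigma^n)\le\T^\circ(z,\sigma).
\end{equation}

\subsection{Distributions on the Initial States}

\begin{mdef}
The grazing set of $\sigma$ is the Borel set $\Gr(\sigma)=\{z:\T(z,\sigma)<\T^\circ(z,\sigma)\}$. A measure $m\in\M$ is non-grazing if $m(\Gr(\sigma))=0$ for every relaxed control $\sigma$.
\end{mdef}

The null set may depend on $\sigma$. Thus each individual initial state may well be steered along a grazing trajectory.

For a unit vector $\be$ and $r\in(0,1)$, let $\mathcal C(y,\be,r)=\bigcup_{0<t<r}B(y+t\be;rt)$, an open cone with vertex $y$. We say that $K$ satisfies the \emph{cone condition} if each $y\in\partial K$ is the vertex of such a cone contained in $K$. No uniformity in $y$ is required. Closures of Lipschitz domains have this property. A \emph{Lipschitz graph} is a set $\{x+\varphi(x)\be:x\in\be^\perp\}$ with $\varphi$ Lipschitz; for $d=1$ it is a point.

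\begin{mprps}\label{prps_crit}
A measure $m\in\M$ is non-grazing in each of the following cases.
\begin{enumerate}[label=\roman*)]
\item $K=\{\psi\ge0\}$ with $\psi\in C^1$, and $\nabla\psi\cdot F>0$ on $\{\psi=0\}\times\U\times\V$. This includes the model \eqref{wu}.
\item $F=(f(x,u,v),g(x,y,u,v))$ with $g$ scalar and of arbitrary sign, $K=\{y\ge M_0\}$, and the conditional laws of $y$ given $x$ under $m$ have no atoms.
\item $\intK$ has positive upper Lebesgue density at each point of $\partial K$, and $m$ is absolutely continuous.
\item $K$ satisfies the cone condition, $D_zF$ exists and is continuous, and $m$ vanishes on Lipschitz graphs.
\item $K$ satisfies the cone condition, and $m$ vanishes on Lipschitz images of $\R^{d-1}$.
\end{enumerate}
\end{mprps}

\begin{proof}
Fix $\sigma$ and omit it from the notation. In case i), compactness of $\U\times\V$ shows that $\nabla\psi\cdot F$ has a positive lower bound near each point of $\{\psi=0\}$. A trajectory at such a point enters $\{\psi>0\}$ immediately, so $\Gr(\sigma)=\emptyset$.

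In general $\Gr(\sigma)$ is the union, over rational $q>0$, of the sets $E_q=\{\T<q<\T^\circ\}$. For $z\in E_q$ and $s=\T(z)$ we have
\begin{equation}\label{disj}
Z_s(z)\in\partial K,\qquad Z_s^{-1}(\intK)\cap E_q=\emptyset .
\end{equation}
In case ii), the last coordinate of $Z_s(x,y)$ is strictly increasing in $y$. By \eqref{disj}, $E_q$ meets each line $\{x\}\times\R$ in at most one point, so $m(E_q)=0$. In case iii), $Z_s^{-1}(\intK)$ has positive upper density at $z$, because $Z_s$ is bi-Lipschitz. Hence no point of $E_q$ is a density point of $E_q$, and $E_q$ is Lebesgue null.

For the last two cases we use a classical fact (cf.\ \cite[Chapter 15]{Mat}): if every point of a set $E$ is the vertex of a cone disjoint from $E$, then countably many Lipschitz graphs cover $E$. To see this, shrink the cones so that $(\be,r)$ ranges in a countable set. Split $E$ into countably many pieces, each with a common $(\be,r)$ and of diameter less than $r$. If two points of a piece differ by $t\be+w$ with $w\perp\be$, then $|w|\ge r|t|$. The piece is therefore the graph of a Lipschitz function on a subset of $\be^\perp$, and this function extends to $\be^\perp$.

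In case iv), $Z_s$ is a $C^1$ diffeomorphism, so $Z_s^{-1}(\intK)$ contains a cone with vertex $z$. By \eqref{disj}, the fact applies to $E_q$.

In case v), let $E_q'$ be the set of $z\in E_q$ such that, with $s=\T(z)$, the target contains a cone $\mathcal C(Z_s(z),\be,r)$ with $e^{L(q-s)}-1\le r/4$. The sets $E'_q$ still cover $\Gr(\sigma)$. For $z\in E_q'$ put $\Psi=Z_s\circ Z_q^{-1}$. By Gr\"onwall's inequality, $\Psi-\mathrm{Id}$ is $(r/4)$-Lipschitz. If $x\in B(Z_q(z)+t\be;rt/2)$, then $|x-Z_q(z)|<2t$, and so $|\Psi(x)-Z_s(z)-t\be|<rt$. Thus $\Psi$ maps $\mathcal C(Z_q(z),\be,r/2)$ into $\intK$. By \eqref{disj}, this cone misses $Z_q(E'_q)$. Consequently $E_q'$ is covered by countably many images of Lipschitz graphs under the Lipschitz map $Z_q^{-1}$.
\end{proof}

\subsection{Isaacs' Condition}

As in \cite{Wu}, we assume that for every compactly supported probability measure $m$ and every $p\in C(\R^d;\R^d)$,
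\begin{equation}\label{IC}
\begin{aligned}
\mathcal H(m,p):={}&\min_{a\in\U}\max_{b\in\V}\big\la p\cdot F(\cdot,a,b)+\ell(\cdot,a,b),m\big\ra\\
={}&\max_{b\in\V}\min_{a\in\U}\big\la p\cdot F(\cdot,a,b)+\ell(\cdot,a,b),m\big\ra .
\end{aligned}
\end{equation}
This holds, for instance, when $F$ and $\ell$ are sums of a function of $(z,a)$ and a function of $(z,b)$.

\begin{mlem}\label{lem_IC}
Let $m\in\M$, and let $p:\R^d\to\R^d$ and $w:\R^d\to\R_+$ be bounded and continuous. Then the continuous function $(a,b)\mapsto\la p\cdot F(\cdot,a,b)+w\,\ell(\cdot,a,b),m\ra$ has equal min-max and max-min.
\end{mlem}

\begin{proof}
We may assume $m\ne0$. Apply \eqref{IC} to $p/(w+\varepsilon)$ and to the normalization of $\mathbf 1_{B(0;R)}(w+\varepsilon)m$. Multiply by the normalizing constant, and let $\varepsilon\to0$ and $R\to\infty$. The integrals converge uniformly in $(a,b)$.
\end{proof}

In particular, \eqref{IC} holds for all $m\in\M$ and bounded continuous $p$. Our assumptions are unchanged if the players are exchanged and $\ell$ is replaced by $-\ell$. The words ``by symmetry'' refer to this operation.

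\section{Strategies and Value Functions}

\subsection{Strategies}

We use the strategies of \cite{CQ} and \cite[Section 2]{Wu}. Equalities between controls are understood almost everywhere.

\begin{mdef}
A non-anticipative strategy with delay (NAD strategy) of Player 1 is a Borel map $\alpha:\mathcal V\to\mathcal U$ with the following property for some $\tau>0$: for each $t\ge0$, if $v=v'$ on $[0,t]$, then $\alpha(v)=\alpha(v')$ on $[0,t+\tau]$.

A signal-dependent NAD strategy (SNAD strategy) is a Borel map $A:\R_+\times\R^d\times\mathcal V\to\mathcal U$ such that, for some $\tau>0$, each $A(T,y,\cdot)$ is an NAD strategy with delay $\tau$, and $A(T,y,v)=A(T',y',v)$ on $[0,T\wedge T'+\tau]$ for all $T,T',y,y',v$.
\end{mdef}

Here $T$ is the time of revelation and $y$ is the revealed state. We denote these classes by $\mathcal A_d\subset\mathcal A_s$, and those of Player 2 by $\mathcal B_d\subset\mathcal B_s$.

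Each $(\alpha,\beta)\in\mathcal A_d\times\mathcal B_d$ has a unique \emph{outcome} $(u,v)$ with $u=\alpha(v)$ and $v=\beta(u)$. Indeed, by the delay, the iterates of $(u,v)\mapsto(\alpha(v),\beta(u))$ become stationary on each bounded interval, with a limit independent of the starting pair. Each $A\in\mathcal A_s$ defines $\alpha_A\in\mathcal A_d$ by the requirement that $\alpha_A(v)=A(T,y,v)$ on $[0,T]$ for all $(T,y)$. Likewise $B\in\mathcal B_s$ defines $\beta_B$.

The play of $(A,B)$ from $z$ is as follows. Let $\sigma$ be the outcome of $(\alpha_A,\beta_B)$, which does not depend on $z$, and let $T=\T(z,\sigma)$. If $T=\infty$, the play is $\sigma$. Otherwise it is the outcome of $A(T,Z^\sigma_T(z),\cdot)$ and $B(T,Z^\sigma_T(z),\cdot)$, which agrees with $\sigma$ on $[0,T]$. The iteration above shows that the play is a Borel function of $z$. For the model \eqref{wu} it is the play of \cite[Lemma 2.3]{Wu}.

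\subsection{Value Functions}

Let $J(\mu,A,B)$ be the expected cost of this play, and set
\[
V^+(\mu)=\inf_{A\in\mathcal A_s}\sup_{B\in\mathcal B_s}J(\mu,A,B),\qquad V^-(\mu)=\sup_{B\in\mathcal B_s}\inf_{A\in\mathcal A_s}J(\mu,A,B).
\]
Under \eqref{IC} the game with complete information has a value (see \cite{BCD} and \cite[Lemmas 2.4 and 2.5]{Wu}):
\[
V_0(z)=\inf_{\alpha\in\mathcal A_d}\sup_{v\in\mathcal V}J(z,\alpha(v),v)=\sup_{\beta\in\mathcal B_d}\inf_{u\in\mathcal U}J(z,u,\beta(u)).
\]
We have $|V_0|\le M$. The functions $J(\cdot,u,v)$, and hence $V_0$, admit the modulus of continuity $r\mapsto\int_0^\infty e^{-\lambda t}\min(2\|\ell\|_\infty,Le^{Lt}r)\,dt$. With $\T=\T(z,\sigma)$, define
\[
\bar J(z,\sigma)=I^\sigma_{\T}(z)+e^{-\lambda\T}V_0\big(Z^\sigma_\T(z)\big),\qquad \bar J(m,\sigma)=\la\bar J(\cdot,\sigma),m\ra,
\]
where the terminal term is zero if $\T=\infty$. Then $|\bar J|\le M$. The next statement and its proof adapt \cite[Proposition 3.2]{Wu} to unbounded hitting times and supports.

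\begin{mprps}\label{prps_red}
For every probability measure $m$ on $\R^d$,
\begin{equation}\label{red}
V^+(m)=\inf_{\alpha\in\mathcal A_d}\sup_{v\in\mathcal V}\bar J(m,\alpha(v),v),\qquad V^-(m)=\sup_{\beta\in\mathcal B_d}\inf_{u\in\mathcal U}\bar J(m,u,\beta(u)).
\end{equation}
\end{mprps}

\begin{proof}
Write $\bar J(m,\alpha,\beta)$ for $\bar J$ evaluated at the outcome. Since controls are constant strategies, the right-hand sides of \eqref{red} are the inf-sup and the sup-inf of $\bar J(m,\alpha,\beta)$.

Fix $\alpha\in\mathcal A_d$ and $\varepsilon>0$. Choose $R$ and $T_0$ with $m(\{|z|>R\})+e^{-\lambda T_0}\le\varepsilon$. By the common modulus of continuity, there are $\delta>0$, a finite Borel partition $(Y_i)$ of $\bar B(0;R+T_0\|F\|_\infty)$, and strategies $\alpha_i\in\mathcal A_d$, such that
\[
\sup_vJ(y',\alpha_i(v),v)\le V_0(y)+\varepsilon\qquad\text{for }y\in Y_i,\ |y'-y|\le\delta .
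\]
Let $\tau\le\varepsilon$ be a common delay of $\alpha$ and the $\alpha_i$, with $\tau\|F\|_\infty\le\delta$. For $T\le T_0$ and $y\in Y_i$, set
\[
A(T,y,v)(t)=\begin{cases}\alpha(v)(t),&t<T+\tau,\\ \alpha_i\big(v(T+\tau+\cdot)\big)(t-T-\tau),&t\ge T+\tau.\end{cases}
\]
For all other $(T,y)$, set $A(T,y,v)=\alpha(v)$. Shifts and concatenations are jointly continuous in $L^1_{loc}$, so $A$ is Borel. It is an SNAD strategy with delay $\tau$, and $\alpha_A=\alpha$.

Let $B\in\mathcal B_s$. If $|z|\le R$ and $\T\le T_0$, the cost incurred after $\T$ is at most $e^{-\lambda\T}V_0(Z_\T(z))+C\varepsilon$. If $\T>T_0$, the true cost differs from $\bar J$ by at most $2M\varepsilon$. The states with $|z|>R$ contribute an error of at most $2M\varepsilon$. Hence
\[
J(m,A,B)\le\bar J(m,\alpha,\beta_B)+C\varepsilon\qquad\text{for all }B\in\mathcal B_s.
\]
As $\alpha$ and $\varepsilon$ are arbitrary, this gives ``$\le$'' in both formulas of \eqref{red}. The reverse inequalities follow by symmetry.
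\end{proof}

From now on, \eqref{red} defines $V^\pm(m)$ for all $m\in\M$. We have $-M\le V^-\le V^+\le M$.

For $h>0$, the mass still unrevealed at time $h$ and the cost settled by that time are
\begin{gather*}
S^\sigma_hm=Z^\sigma_h\sharp\big(m|_{\{\T>h\}}\big)\in\M(\Omega),\\
c_h(m,\sigma)=\int\Big[I^\sigma_{\T\wedge h}(z)+\mathbf 1_{\{\T\le h\}}e^{-\lambda\T}V_0\big(Z^\sigma_\T(z)\big)\Big]dm(z).
\end{gather*}
Both depend only on the restriction of $\sigma$ to $[0,h]$. The flow property gives
\begin{equation}\label{flow}
\bar J(m,\sigma)=c_h(m,\sigma)+e^{-\lambda h}\bar J\big(S^\sigma_hm,\sigma_{h+\cdot}\big).
\end{equation}

\begin{mlem}\label{lem_cont}
If $m$ is non-grazing, $m_n\to m$ in $\M$ and $\sigma^n\to\sigma$, then $\bar J(m_n,\sigma^n)\to\bar J(m,\sigma)$.
\end{mlem}

\begin{proof}
Let $z\notin\Gr(\sigma)$ and $z_n\to z$. By \eqref{semi}, $\T(z_n,\sigma^n)\to\T(z,\sigma)$ in $[0,\infty]$. Hence $\bar J(z_n,\sigma^n)\to\bar J(z,\sigma)$; when the limit time is infinite, the discount controls the tail. The functions are uniformly bounded and $m(\Gr(\sigma))=0$. If $m\neq0$, normalize the measures and apply Skorokhod's representation theorem and dominated convergence. If $m=0$, then $|m_n|\to0$ and the claim is clear.
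\end{proof}

\section{Existence of the Value}

\begin{mthm}\label{thm_value}
Under Assumptions \ref{assum} and condition \eqref{IC}, every non-grazing $m\in\M$ satisfies $V^+(m)=V^-(m)=:V(m)$. In particular, $\mathcal G(\mu)$ has a value for every non-grazing prior $\mu$. Moreover, $V^\pm(m_n)\to V(m)$ for every sequence $m_n\to m$ in $\M$, whether or not the $m_n$ are non-grazing.
\end{mthm}

\subsection{Extremal Shift}

The key step is that seeing the opponent's current action gives no advantage in the limit of short time steps. A \emph{reply rule of step $h$} for Player 2 is a sequence $\rho$ of arbitrary maps $\rho_j:\U^{j+1}\to\V$, $j\ge0$. To a sequence $(a_j)$ in $\U$ it associates the control pair equal to $(a_j,\rho_j(a_0,\dots,a_j))$ on $[jh,(j+1)h)$. Let $\gamma(m,\rho)$ be the infimum of $\bar J(m,\cdot)$ over all these pairs.

\begin{mprps}\label{prps_shift}
Let $m$ be non-grazing, and let $\rho^n$ be reply rules with steps $h_n\to0$. Then $\limsup_n\gamma(m,\rho^n)\le V^-(m)$.
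\end{mprps}

\begin{proof}
\textbf{Step 1: from a rule to a strategy.} Fix a rule $\rho$ of step $h\le1$, and fix dense sequences in $\U$ and $\V$. Put $t_j=jh$ for $j\ge0$, and $t_{-1}=0$. Given $u\in\mathcal U$, we build a real pair $\sigma=(u,v)$ and an auxiliary pair $\sigma'$, one interval at a time. Set
\begin{gather*}
p_t=Z^{\sigma'}_t-Z^\sigma_t,\qquad w_t=(I^{\sigma'}_t-I^\sigma_t)^+,\\
P_t(a,b)=\int\big[p_t\cdot F(Z^\sigma_t,a,b)+e^{-\lambda t}w_t\,\ell(Z^\sigma_t,a,b)\big]dm .
\end{gather*}
The functions $p_t$ and $w_t$ are bounded and continuous, and $Z_t^\sigma$ is a homeomorphism. Lemma \ref{lem_IC}, applied to $Z^\sigma_t\sharp m$, shows that $P_t$ has a minimax value $\val P_t$. Let $a_j$ and $b_j$ be the first terms of the dense sequences such that
\begin{equation}\label{saddle}
\max_bP_{t_{j-1}}(a_j,b)\le\val P_{t_{j-1}}+h,\qquad \min_aP_{t_{j-1}}(a,b_j)\ge\val P_{t_{j-1}}-h .
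\end{equation}
On $[t_j,t_{j+1})$ put $v=b_j$ and $\sigma'=(a_j,\rho_j(a_0,\dots,a_j))$.

The action $b_j$ depends only on the restriction of $u$ to $[0,t_{j-1}]$, so $\beta(u):=v$ has delay $h$. The earlier choices $(a_i,b_i)_{i<j}$ take countably many values. Once they are fixed, $u\mapsto P_{t_{j-1}}\in C(\U\times\V)$ is continuous. By induction, all the choices are Borel in $u$. Hence $\beta\in\mathcal B_d$, although no measurability of $\rho$ is assumed.

\textbf{Step 2: distance between the two plays.} Let $D(t)=\frac12\int(|p_t|^2+w_t^2)\,dm$. For almost every $t$, the Lipschitz bounds give
\[
\dot D(t)\le P_t(\sigma'_t)-P_t(\sigma_t)+L\int\big(|p_t|^2+w_t|p_t|\big)dm\le P_t(\sigma'_t)-P_t(\sigma_t)+3LD(t).
\]
For $s,t\le T$ we have $\|P_t-P_s\|_\infty\le C_T|t-s|$. Thus \eqref{saddle} yields $P_t(\sigma'_t)-P_t(\sigma_t)\le C_Th$ on $[0,T]$. Since $D(0)=0$,
\begin{equation}\label{close}
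D(t)\le C_Th\qquad(0\le t\le T),
\end{equation}
with $C_T$ independent of $u$ and $\rho$.

\textbf{Step 3: passage to the limit.} Pass to a subsequence along which $\gamma(m,\rho^n)$ tends to its upper limit. Let $\beta^n$ be the strategy built from $\rho^n$, and choose $u^n$ with $\bar J(m,u^n,\beta^n(u^n))\le V^-(m)+1/n$. Let $\sigma^n$ and $\sigma'^{\,n}$ be the real and auxiliary pairs for $u^n$. Along a further subsequence they converge to relaxed controls $\sigma$ and $\sigma'$.

By \eqref{close} and continuity in time, for $m$-almost every $z$ we have $Z^{\sigma'}_t(z)=Z^\sigma_t(z)$ and $I^{\sigma'}_t(z)\le I^\sigma_t(z)$ for all $t$. The two hitting times then agree, so $\bar J(z,\sigma')\le\bar J(z,\sigma)$. By Lemma \ref{lem_cont},
\[
\lim_n\gamma(m,\rho^n)\le\lim_n\bar J(m,\sigma'^{\,n})=\bar J(m,\sigma')\le\bar J(m,\sigma)=\lim_n\bar J(m,\sigma^n)\le V^-(m).\qedhere
\]
\end{proof}

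\begin{proof}[Proof of Theorem \ref{thm_value}]
We identify actions with constant controls. By the contraction principle, there is a unique bounded function $W_h$ on $\M$ such that
\[
W_h(\nu)=\inf_{a\in\U}\sup_{b\in\V}\big\{c_h(\nu,a,b)+e^{-\lambda h}W_h(S^{a,b}_h\nu)\big\}.
\]
Start from $\nu_0=m$ and let $\nu_{j+1}=S^{a_j,b_j}_h\nu_j$. Let Player 2 answer $a_j$ by an action $b_j$ that attains the supremum at $(\nu_j,a_j)$ up to $h^2$. Iterating \eqref{flow}, we see that this reply rule satisfies $\gamma(m,\rho)\ge W_h(m)-h^2/(1-e^{-\lambda h})$. Proposition \ref{prps_shift} gives $\limsup_{h\to0}W_h(m)\le V^-(m)$.

Player 1 can choose $a_j$ to attain the infimum at $\nu_j$ up to $h^2$. This is a reply rule for Player 1, and it keeps $\bar J$ at most $W_h(m)+h^2/(1-e^{-\lambda h})$ against every sequence $(b_j)$. By symmetry, $V^+(m)\le\liminf_{h\to0}W_h(m)$. Hence $V^+(m)=V^-(m)$.

Finally, Lemma \ref{lem_cont} and compactness of the relaxed controls give $\sup_\sigma|\bar J(m_n,\sigma)-\bar J(m,\sigma)|\to0$. The last assertion follows from \eqref{red}.
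\end{proof}

\subsection{The Priors for Which a Value Always Exists}

Some coordinates of the state, such as time, may be known to the players. By a \emph{regular game over $\R^d$} we mean a game with state $(\pi,z)\in\R^{d'}\times\R^d$, for some $d'\ge0$, which satisfies Assumptions \ref{assum} and \eqref{IC} and has dynamics
\[
\dot\pi=F_0(\pi,u,v),\qquad \dot z=F_1(\pi,z,u,v).
\]
We require that $D_zF_1$ exist and be continuous, and that the target be $\R^{d'}\times K$, where $K$ satisfies the cone condition. The prior is $\delta_0\otimes\mu$, so $\pi$ is public.

\begin{mthm}\label{thm_iff}
Let $\mu$ be a probability measure on $\R^d$. Every regular game over $\R^d$ has a value at $\delta_0\otimes\mu$ if and only if $\mu$ is a Dirac mass or $\mu$ vanishes on all Lipschitz graphs.
\end{mthm}

\begin{proof}
\textbf{Sufficiency.} For a Dirac prior, each player can ignore the signal and use a nearly optimal NAD strategy of the game with complete information. Thus $V^+\le V_0\le V^-$.

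Suppose that $\mu$ vanishes on Lipschitz graphs. For a fixed relaxed control, the path of $\pi$ does not depend on $z$, and the flow in $z$ consists of $C^1$ diffeomorphisms. This is the only property of the flow used in the proof of Proposition \ref{prps_crit} iv). So $\delta_0\otimes\mu$ is non-grazing, and Theorem \ref{thm_value} applies.

\textbf{Necessity.} Suppose that $\mu$ is not a Dirac mass and charges a Lipschitz graph $\Gamma$. Write $\Gamma=\{\psi=0\}$, where $\psi$ is Lipschitz and $\psi(z+t\be)=\psi(z)+t$. The restrictions of $\mu$ to $\{\psi\le0\}$ and to $\{\psi\ge0\}$ both dominate $\mu|_\Gamma\ne0$, so they cannot both be carried by single points. Replacing $(\psi,\be)$ by $(-\psi,-\be)$ if needed, we assume that the first is not. Let $K=\{\psi\ge1\}$. This is a Lipschitz epigraph, so it satisfies the cone condition.

Choose smooth nonnegative functions $\chi,\vartheta,\zeta$ on $\R$, supported in $[0,1]$, $[1,2]$ and $[2,3]$ respectively, with
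\[
\chi>0\text{ on }(0,1),\qquad\int\chi=\tfrac12,\qquad\max\vartheta=1,\qquad\int e^{-\lambda t}\zeta(t)\,dt=1 .
\]
Let $\Theta$ be the inverse stereographic projection, an injective Lipschitz map from $\R^d$ into the unit sphere of $\R^{d+1}$. Player 1 chooses $u_1\in[-1,1]$ and $u_2$ in the closed unit ball of $\R^{d+1}$. Player 2 chooses $v\in[-1,1]$. With $\pi=(s,w)$, let
\[
\dot s=1,\qquad\dot w=\chi(s)(u_1-v),\qquad\dot z=\vartheta'(s)\cos(w)\,\be,\qquad\ell=\zeta(s)|\Theta(z)-u_2|^2 .
\]
The actions of the two players enter separately, so this is a regular game.

From time $1$ on, $w$ equals a constant $\bar w\in[-1,1]$. The trajectory from $z$ is $z+\vartheta(t)\cos(\bar w)\be$. It is revealed exactly when $\psi(z)\ge1-\cos\bar w$, and in that case by time $2$. The complete-information value at the revealed state is $0$, since the position returns to $z$ at time $2$ and Player 1 can use $u_2=\Theta(z)$. Therefore
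\[
\bar J(\delta_0\otimes\mu,u,v)=\int_2^3e^{-\lambda t}\zeta(t)\int_{\{\psi<1-\cos\bar w\}}|\Theta(z)-u_2(t)|^2\,d\mu(z)\,dt .
\]
For a Borel set $E$, put $Q(E)=\min_{|y|\le1}\int_E|\Theta-y|^2d\mu$.

Given $\beta\in\mathcal B_d$, let $u_2$ be a constant minimizer for $Q(\{\psi<0\})$. Because of the delay, the equation $u_1=\beta(u_1,u_2)$ can be solved on successive intervals. Then $\bar w=0$, and so $V^-\le Q(\{\psi<0\})$.

Given $\alpha\in\mathcal A_d$ with delay $\tau<1$, consider two controls of Player 2 that agree up to time $1-\tau$ and then equal $1$ and $-1$ respectively. The strategy $\alpha$ answers both in the same way on $[0,1]$. They produce different values of $\bar w$, so one of them gives $\bar w\ne0$. Hence $V^+\ge Q(\{\psi\le0\})$.

The minimizer $\bar y$ for $Q(\{\psi\le0\})$ is the barycenter of a measure on the unit sphere that is not carried by a single point. So $|\bar y|<1$, and
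\[
V^+-V^-\ge Q(\{\psi\le0\})-Q(\{\psi<0\})\ge\int_\Gamma|\Theta-\bar y|^2d\mu\ge(1-|\bar y|)^2\mu(\Gamma)>0.\qedhere
\]
\end{proof}

\begin{mrmk}\upshape
The value can also fail to exist without public coordinates. In the plane, take $\dot x=1$, $\dot y=u_1-v$ and $\ell=(\cos2\pi x-u_2)^2$, with all actions in $[-1,1]$. Then $V_0=0$. Let $K=\{x\ge2,\ |y|\ge1\}$, and let $\mu$ be uniform on $[0,1]\times\{-1,1\}$. Against a given $\beta$, Player 1 can use $u_1=v$ and $u_2=0$. Every state is then revealed by time $2$, so $V^-(\mu)\le2$. Against a given $\alpha$, Player 2 can create a small nonzero vertical displacement during a short initial interval, and then use $v=u_1$. One segment is never revealed, so $V^+(\mu)\ge1/(4\lambda)$. There is no value if $\lambda<1/8$.
\end{mrmk}

\section{Dynamic Programming on Sub-probability Measures}

Since $\bar J(z,\sigma)=V_0(z)$ for $z\in K$, formula \eqref{red} gives
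\begin{equation}\label{split}
V^\pm(m)=\int_KV_0\,dm+V^\pm(m|_\Omega).
\end{equation}
It therefore suffices to study $V^\pm$ on $\M(\Omega)$. Revelation appears there as a loss of mass, and dynamic programming can be continued through the times at which it occurs.

We call a set $\cN\subset\M(\Omega)$ \emph{invariant} if $S^{u,v}_h\cN\subset\cN$ for all $h>0$ and $(u,v)\in\mathcal U\times\mathcal V$.

\begin{mlem}\label{lem_inv}
The non-grazing measures of $\M(\Omega)$ form an invariant set. So do the absolutely continuous measures of $\M(\Omega)$.
\end{mlem}

\begin{proof}
Let $\sigma''$ follow $\sigma$ up to time $h$ and then start $\sigma'$. If $\T(z,\sigma)>h$ and $Z^\sigma_h(z)\in\Gr(\sigma')$, then $z\in\Gr(\sigma'')$. Hence $(S^\sigma_hm)(\Gr(\sigma'))\le m(\Gr(\sigma''))$. The second claim holds because $Z^\sigma_h$ is bi-Lipschitz.
\end{proof}

We need only the following halves of the dynamic programming principle. They do not require continuity of $V^\pm$.

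\begin{mprps}\label{prps_dpp}
For all $m\in\M$, $h>0$, $a\in\U$ and $b\in\V$,
\begin{align*}
V^-(m)&\le\sup_{v\in\mathcal V}\big\{c_h(m,a,v)+e^{-\lambda h}V^-(S^{a,v}_hm)\big\},\\
V^+(m)&\ge\inf_{u\in\mathcal U}\big\{c_h(m,u,b)+e^{-\lambda h}V^+(S^{u,b}_hm)\big\}.
\end{align*}
\end{mprps}

\begin{proof}
Let $\beta\in\mathcal B_d$ and $v=\beta(a)$. Let $a\oplus u$ be the control that equals $a$ on $[0,h)$ and then starts $u$. We have $\beta(a\oplus u)=v$ on $[0,h]$, and $\beta^h(u):=\beta(a\oplus u)(h+\cdot)$ defines an element of $\mathcal B_d$. By \eqref{flow},
\begin{align*}
\inf_u\bar J(m,u,\beta(u))&\le c_h(m,a,v)+e^{-\lambda h}\inf_u\bar J\big(S^{a,v}_hm,u,\beta^h(u)\big)\\
&\le c_h(m,a,v)+e^{-\lambda h}V^-(S^{a,v}_hm).
\end{align*}
Take the supremum over $\beta$. The second inequality follows by symmetry.
\end{proof}

\section{Hamilton-Jacobi-Isaacs Equation and the Characterization of the Value}

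On a nonempty set $\cN\subset\M(\Omega)$ we consider the problem
\begin{equation}\label{HJI}
\left\{\begin{aligned}
&-\lambda W(m)+\mathcal H\Big(m,\nabla_z\frac{\delta W}{\delta m}(m)\Big)=0,\\
&\frac{\delta W}{\delta m}(m)(y)=V_0(y)\qquad\text{for }y\in\partial K .
\end{aligned}\right.
\end{equation}
The boundary condition says that a unit of mass revealed at $y$ is worth $V_0(y)$. We impose it through the test functions.

A \emph{test function} has the form $\phi(m)=G(\la f,m\ra)$, where $f\in C^2_b(\R^d;\R^N)$ and $G\in C^1(\R^N)$ for some $N$. Its linear derivative $\frac{\delta\phi}{\delta m}(m)$ is the function
\[
\phi'_m(z)=\nabla G(\la f,m\ra)\cdot f(z).
\]
We call $\phi$ an \emph{upper} test function if there is $c>0$ such that $\phi'_m\ge V_0+c$ on $\partial K$ for all $m\in\M$. It is a \emph{lower} test function if instead $\phi'_m\le V_0-c$ there. Since $\cN$ need not be compact, we use approximate extrema, in the manner of Feng and Kurtz \cite{FK}.

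\begin{mdef}\label{def_visc}
A bounded function $W:\cN\to\R$ is a viscosity subsolution of \eqref{HJI} on $\cN$ if, for every upper test function $\phi$ and every $\eta>0$, there is $m\in\cN$ with
\[
(W-\phi)(m)\ge\sup_{\cN}(W-\phi)-\eta,\qquad\lambda W(m)\le\mathcal H(m,\nabla\phi'_m)+\eta .
\]
It is a viscosity supersolution if, for every lower test function $\phi$ and every $\eta>0$, there is $m\in\cN$ with
\[
(W-\phi)(m)\le\inf_{\cN}(W-\phi)+\eta,\qquad\lambda W(m)\ge\mathcal H(m,\nabla\phi'_m)-\eta .
\]
It is a viscosity solution if it is both.
\end{mdef}

By Lemma \ref{lem_IC}, $W$ is a supersolution exactly when $-W$ is a subsolution for the symmetric game.

\begin{mprps}\label{prps_sub}
If $\cN$ is invariant, then $V^-$ is a subsolution and $V^+$ is a supersolution on $\cN$.
\end{mprps}

\begin{proof}
By symmetry we treat only $V^-$. Let $\phi=G(\la f,\cdot\ra)$ be an upper test function with constant $c$. For small $h>0$, let $m\in\cN$ maximize $V^--\phi$ up to $h^2$. All error terms below are uniform in $m$ and in the controls.

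Fix $a\in\U$ and $v\in\mathcal V$, and let $\sigma=(a,v)$. Put $m_h=S^\sigma_hm\in\cN$. Let $k$ be the image of $m|_{\{\T\le h\}}$ under $z\mapsto Z^\sigma_\T(z)$. Since $m(K)=0$, the measure $k$ is carried by $\partial K$. Therefore
\[
\phi(m_h+k)-\phi(m_h)=\int_0^1\la\phi'_{m_h+tk},k\ra\,dt\ge\la V_0,k\ra+c|k| .
\]
The measure $m_h+k$ is the image of $m$ under $z\mapsto Z^\sigma_{\T\wedge h}(z)$. Hence
\[
\la f,m_h+k\ra-\la f,m\ra=\int_0^h\la Df\,F(\cdot,\sigma_t),m\ra\,dt+O(h|k|+h^2).
\]
This quantity is $O(h)$, and $\nabla G$ is uniformly continuous on bounded sets. It follows that
\[
\phi(m_h+k)-\phi(m)=\int_0^h\la\nabla\phi'_m\cdot F(\cdot,\sigma_t),m\ra\,dt+O(h|k|)+o(h).
\]
Similarly,
\[
c_h(m,\sigma)=\int_0^h\la\ell(\cdot,\sigma_t),m\ra\,dt+\la V_0,k\ra+O(h|k|+h^2).
\]
Combining these estimates gives
\begin{multline*}
c_h(m,\sigma)+e^{-\lambda h}\big(\phi(m_h)-\phi(m)\big)\\
\le h\max_b\la\nabla\phi'_m\cdot F(\cdot,a,b)+\ell(\cdot,a,b),m\ra+(Ch-ce^{-\lambda h})|k|+o(h).
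\end{multline*}
For small $h$ the coefficient of $|k|$ is negative, so that term can be dropped. No estimate of the revealed mass is needed.

By the choice of $m$, we have $V^-(m_h)\le V^-(m)+\phi(m_h)-\phi(m)+h^2$. Insert this in Proposition \ref{prps_dpp} and minimize over $a$ to obtain
\[
(1-e^{-\lambda h})V^-(m)\le h\,\mathcal H(m,\nabla\phi'_m)+o(h).
\]
Dividing by $h$ gives the requirement of Definition \ref{def_visc} for $h$ small enough.
\end{proof}

The proof shows in particular that the usual viscosity inequality holds at every exact maximum point of $V^--\phi$.

For uniqueness, we first identify the weak solutions of the continuity equation with loss of mass on $\partial K$. We use the following classical result \cite[Lemma 8.1.2 and Proposition 8.1.8]{AGS}. If a Borel family of probability measures solves, in the weak sense, the continuity equation of a bounded Borel field that is uniformly Lipschitz in space, then for almost every time it is the image of its initial datum under the flow.

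\begin{mlem}\label{lem_weak}
Let $\mu\in\M$ be non-grazing, and let $\sigma$ be a relaxed control. Let $(m_t)$ be a Borel family in $\M$ with $m_t(\intK)=0$, and let $k$ be a finite nonnegative measure on $\R_+\times\partial K$. Suppose that, for almost every $t$ and all $f\in\R+C^1_c(\R^d)$,
\begin{equation}\label{weak}
\la f,m_t\ra=\la f,\mu\ra+\int_0^t\la\nabla f\cdot F(\cdot,\sigma_s),m_s\ra\,ds-\int_{[0,t]\times\partial K}f(y)\,dk(s,y).
\end{equation}
Then
\[
\bar J(\mu,\sigma)=\int_0^\infty e^{-\lambda t}\la\ell(\cdot,\sigma_t),m_t\ra\,dt+\int e^{-\lambda s}V_0(y)\,dk(s,y).
\]
\end{mlem}

\begin{proof}
Write $Z=Z^\sigma$. Let $\tilde k$ be the image of $k$ under $(s,y)\mapsto(s,Z_s^{-1}(y))$, and put $\nu_t=\tilde k([0,t]\times\cdot)$. The chain rule along trajectories and Fubini's theorem give
\[
\la f,Z_t\sharp\nu_t\ra=\int_{[0,t]\times\partial K}f\,dk+\int_0^t\la\nabla f\cdot F(\cdot,\sigma_s),Z_s\sharp\nu_s\ra\,ds .
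\]
Adding \eqref{weak}, we see that $m_t+Z_t\sharp\nu_t$ has mass $|\mu|$ and solves the continuity equation with initial datum $\mu$. Hence
\begin{equation}\label{pull}
\mu=Z_t^{-1}\sharp m_t+\nu_t\qquad\text{for almost every }t .
\end{equation}
In particular, the second marginal $\nu$ of $\tilde k$ satisfies $\nu\le\mu$.

Let $S$ be a countable dense set of times at which \eqref{pull} holds, and let $O_t=Z_t^{-1}(\intK)$. For $t\in S$ we have $\nu_t=\mu$ on $O_t$, because $m_t(\intK)=0$. It follows that $\nu=\mu$ on $O_t$ and $\tilde k((t,\infty)\times O_t)=0$. By continuity of trajectories, $\T^\circ(z)=\inf\{t\in S:z\in O_t\}$. Therefore $\nu=\mu$ on $\{\T^\circ<\infty\}$, and $s\le\T^\circ(z)$ for $\tilde k$-almost every $(s,z)$. Also $s\ge\T(z)$ almost everywhere, since $Z_s(z)\in K$.

Now $\T=\T^\circ$ holds $\mu$-almost everywhere, and $\nu\le\mu$. Thus $\tilde k$ is the image of $\mu|_{\{\T<\infty\}}$ under $z\mapsto(\T(z),z)$. By \eqref{pull}, $m_t=S^\sigma_t\mu$ for almost every $t$. Fubini's theorem gives the stated formula.
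\end{proof}

\begin{mprps}\label{prps_comp}
Let $\cN\subset\M(\Omega)$, and let $\mu\in\cN$ be non-grazing. Every subsolution $W$ on $\cN$ satisfies $W(\mu)\le V(\mu)$, and every supersolution satisfies $W(\mu)\ge V(\mu)$.
\end{mprps}

\begin{proof}
By symmetry, let $W$ be a subsolution. We construct reply rules that guarantee $W(\mu)$ in the limit, and then apply Proposition \ref{prps_shift}.

\textbf{Step 1: test functions.} Let $f_0=1$. Choose $f_i\in C^\infty_c(\R^d)$, $i\ge1$, whose span is dense in $C^1_c(\R^d)$ for the $C^1$ norm, and scale them so that $\sum_i\|\nabla f_i\|_\infty^2\le1$. Fix a large integer $n$. Put $\mathbf f=(f_0,\dots,f_n)$ and $\Lambda m=\la\mathbf f,m\ra$. For $x\in\R^{n+1}$ define
\begin{equation}\label{G}
G(x)=\inf_k\Big\{\frac n2|x+\Lambda k|^2-\big\la V_0+\tfrac1n,k\big\ra\Big\},
\end{equation}
where $k$ ranges over the finite nonnegative measures on $\partial K$.

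Since $|x+\Lambda k|\ge|k|-|x|$, the function $G$ is finite. Taking $k=0$ gives $G(x)\le\frac n2|x|^2$. The expression in braces is jointly convex in $(x,k)$, so $G$ is convex. The function $G-\frac n2|\cdot|^2$ is an infimum of affine functions, so it is concave. Hence $G\in C^1$, and
\begin{equation}\label{semiconc}
G(x+x')\le G(x)+\nabla G(x)\cdot x'+\frac n2|x'|^2 .
\end{equation}
For $y\in\partial K$ and $t>0$, using $k+t\delta_y$ in \eqref{G} gives $G(x)\le G(x+t\mathbf f(y))-t(V_0(y)+\frac1n)$. Thus $\nabla G(x)\cdot\mathbf f(y)\ge V_0(y)+\frac1n$. Consequently $m\mapsto G(\Lambda m-\xi)$ is an upper test function for every $\xi\in\R^{n+1}$.

\textbf{Step 2: the reply rule.} Let $h=n^{-2}$ and $\theta=1-\lambda h$, with $n$ so large that $\lambda h\le\frac12$. Start from $m_{-1}=\mu$ and $\xi_0=\Lambda\mu$. Given $\xi_j$, put $\phi_j(m)=G(\Lambda m-\xi_j)$. Let $m_j\in\cN$ be supplied by Definition \ref{def_visc} for $\phi_j$ and $\eta=h^2$, and put $p_j=\nabla G(\Lambda m_j-\xi_j)$. For any action $a_j$ we can then choose $b_j$ such that
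\begin{equation}\label{aim}
\lambda W(m_j)\le\ell_j+p_j\cdot\omega_j+h^2,
\end{equation}
where
\[
\ell_j=\la\ell(\cdot,a_j,b_j),m_j\ra,\qquad\omega_j=\la D\mathbf f\,F(\cdot,a_j,b_j),m_j\ra,\qquad|\omega_j|\le\|F\|_\infty .
\]
Choose $k_j$ attaining the infimum \eqref{G} at $x=\Lambda m_j-\xi_j-h\omega_j$ up to $h^2$, and set
\begin{equation}\label{xi}
\xi_{j+1}=\xi_j+h\omega_j-\Lambda k_j .
\end{equation}
Fixing these choices as functions of the history defines a reply rule $\rho^n$ of step $h$.

\textbf{Step 3: estimates.} The constants below do not depend on $n$ or on $(a_j)$. Put
\[
\varepsilon_j=|\Lambda m_{j-1}-\xi_j|,\qquad r_j=W(m_{j-1})-\frac n2\varepsilon_j^2,
\]
so that $r_0=W(\mu)$. The choice of $m_j$ and the bound $G\le\frac n2|\cdot|^2$ give
\[
W(m_j)-\phi_j(m_j)\ge W(m_{j-1})-\phi_j(m_{j-1})-h^2\ge r_j-h^2 .
\]
The choice of $k_j$ and \eqref{semiconc} give
\[
\frac n2\varepsilon_{j+1}^2-\big\la V_0+\tfrac1n,k_j\big\ra\le\phi_j(m_j)-h\,p_j\cdot\omega_j+Cnh^2 .
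\]
Combine these two inequalities with \eqref{aim}, and use $W(m_j)\ge r_{j+1}$ and $nh^2=h/n$. We obtain
\[
r_j\le\theta r_{j+1}+h\ell_j+\big\la V_0+\tfrac1n,k_j\big\ra+Ch/n .
\]
Multiply by $\theta^j$ and sum. With $\kappa_N=\sum_{j<N}|k_j|$,
\begin{equation}\label{sum}
W(\mu)+\frac n2\theta^N\varepsilon_N^2\le\theta^N\|W\|_\infty+\sum_{j<N}\theta^j\big(h\ell_j+\la V_0,k_j\ra\big)+\frac{\kappa_N+C}n .
\end{equation}
By \eqref{xi}, the coordinate of $\xi_N$ corresponding to $f_0$ is $|\mu|-\kappa_N$. It differs from $|m_{N-1}|\ge0$ by at most $\varepsilon_N$, so $\kappa_N\le1+\varepsilon_N$. For $Nh\le T$ we have $\theta^N\ge e^{-2\lambda T}$, and \eqref{sum} yields $n\varepsilon_N^2\le C_T(1+\varepsilon_N)$. Therefore
\begin{equation}\label{eps}
\varepsilon_N\le C_Tn^{-1/2},\qquad\kappa_N\le1+C_Tn^{-1/2}\qquad(Nh\le T).
\end{equation}

\textbf{Step 4: compactness.} For each $n$, choose a sequence $(a_j)$ whose control pair $\sigma^n$ satisfies $\bar J(\mu,\sigma^n)\le\gamma(\mu,\rho^n)+1/n$. Put $m^n_t=m_j$ on $[jh,(j+1)h)$ and $k^n=\sum_j\delta_{jh}\otimes k_j$. By \eqref{xi} and \eqref{eps}, for each fixed $f=f_i$,
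\begin{equation}\label{approx}
\la f,m^n_t\ra=\la f,\mu\ra+\int_0^t\la\nabla f\cdot F(\cdot,\sigma^n_s),m^n_s\ra\,ds-\int_{[0,t]\times\partial K}f\,dk^n+o(1)
\end{equation}
as $n\to\infty$, locally uniformly in $t$. By density and the mass bound in \eqref{eps}, this extends to all $f\in\R+C^1_c(\R^d)$.

Apply \eqref{approx} to $f=1-g$, where $g\in C^1_c$, $0\le g\le1$, $g=1$ on $B(0;R)$ and $|\nabla g|\le1/R$. We get
\[
\limsup_n\sup_{t\le T}\Big(\la1-g,m^n_t\ra+\int_{[0,t]\times\partial K}(1-g)\,dk^n\Big)\le\mu(\{|z|\ge R\})+\frac{T\|F\|_\infty}R .
\]
So for each $t$ the sequences $(m^n_t)$ and $(k^n|_{[0,t]\times\partial K})$ are tight. Apart from the $o(1)$ term, the right-hand side of \eqref{approx} has uniformly bounded variation on bounded time intervals. We apply Helly's theorem for each $f_i$, together with Prokhorov's theorem and a diagonal argument. This gives a subsequence along which:
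\begin{itemize}
\item $\sigma^n\to\sigma$;
\item $m^n_t\to m_t$ narrowly for every $t$;
\item $k^n|_{[0,t]\times\partial K}\to k|_{[0,t]\times\partial K}$ narrowly for all but countably many $t$, where $k$ is a measure on $\R_+\times\partial K$ of mass at most $1$.
\end{itemize}
Since $m^n_t(K)=0$, we have $m_t(\intK)=0$.

\textbf{Step 5: conclusion.} Let $\psi$ be bounded and continuous on $\R^d\times\U\times\V$. By tightness, $\la\psi(\cdot,a,b),m^n_t\ra\to\la\psi(\cdot,a,b),m_t\ra$ uniformly in $(a,b)$, for each $t$. By dominated convergence this also holds in $L^1(0,T;C(\U\times\V))$. Hence
\[
\int_0^T\la\psi(\cdot,\sigma^n_t),m^n_t\ra\,dt\to\int_0^T\la\psi(\cdot,\sigma_t),m_t\ra\,dt,
\]
and the same is true with the weight $e^{-\lambda t}$. Thus \eqref{approx} passes to the limit and gives \eqref{weak}.

In \eqref{sum}, take $N=\lfloor T/h\rfloor+1$ and drop the nonnegative term on the left. Since $\theta^j-e^{-\lambda jh}\to0$ uniformly for $j\le N$, we find for all but countably many $T$
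\[
W(\mu)\le e^{-\lambda T}\|W\|_\infty+\int_0^Te^{-\lambda t}\la\ell(\cdot,\sigma_t),m_t\ra\,dt+\int_{[0,T]\times\partial K}e^{-\lambda s}V_0(y)\,dk(s,y).
\]
Let $T\to\infty$. Lemma \ref{lem_weak}, Lemma \ref{lem_cont} and Proposition \ref{prps_shift} give in turn
\[
W(\mu)\le\bar J(\mu,\sigma)=\lim_n\bar J(\mu,\sigma^n)\le\limsup_n\gamma(\mu,\rho^n)\le V^-(\mu)=V(\mu).\qedhere
\]
\end{proof}

We can now state the characterization.

\begin{mthm}\label{thm_main}
Suppose that Assumptions \ref{assum} and condition \eqref{IC} hold. Let $\cN$ be the set of all non-grazing measures in $\M(\Omega)$, or any nonempty invariant subset of it. Then $V$ is continuous on $\cN$, and it is the unique bounded viscosity solution of \eqref{HJI} on $\cN$. Every subsolution on $\cN$ is at most $V$, and every supersolution is at least $V$.
\end{mthm}

\begin{proof}
By Theorem \ref{thm_value}, $V^-=V^+=V$ on $\cN$, and $V$ is continuous there. By Lemma \ref{lem_inv} and Proposition \ref{prps_sub}, $V$ is a solution. Proposition \ref{prps_comp} gives the two inequalities, and hence uniqueness.
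\end{proof}

For example, if $K$ satisfies the cone condition, or just the density condition of Proposition \ref{prps_crit} iii), one may take for $\cN$ all absolutely continuous measures in $\M(\Omega)$. We finish with the model of \cite{Wu}. Its extended value functions are $\mathcal V^\pm(\Phi,\mu)=V^\pm(\Phi\sharp\mu)$, by \cite[Lemma 4.1]{Wu}.

\begin{mcor}\label{cor_wu}
Consider the model \eqref{wu} under Assumptions \ref{assum} and condition \eqref{IC}. Problem \eqref{HJI} has a unique bounded viscosity solution $W$ on $\M(\Omega)$. For every Borel probability measure $\mu$ on $\R^d$ and every Borel map $\Phi:\R^d\to\R^d$,
\[
V^+(\Phi\sharp\mu)=V^-(\Phi\sharp\mu)=\int_KV_0\,d(\Phi\sharp\mu)+W\big((\Phi\sharp\mu)|_\Omega\big).
\]
\end{mcor}

\begin{proof}
Every measure is non-grazing, by Proposition \ref{prps_crit} i) with $\psi=y-M_0$. Apply Theorem \ref{thm_main} and \eqref{split}.
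\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{Av} Y. Averboukh. Krasovskii--Subbotin approach to mean field type differential games. \emph{Dyn. Games Appl.}, 9, 2019. arXiv:1802.00487.

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{BP} G. Barles and B. Perthame. Exit time problems in optimal control and vanishing viscosity method. \emph{SIAM J. Control Optim.}, 26, 1988.

\bibitem{CJS} P. Cardaliaguet, J. Jackson and P. E. Souganidis. Mean field control with absorption. arXiv:2509.07877, 2025.

\bibitem{CJQ} P. Cardaliaguet, C. Jimenez and M. Quincampoix. Pure and random strategies in differential game with incomplete informations. \emph{J. Dyn. Games}, 1, 2014.

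\bibitem{CQ} P. Cardaliaguet and M. Quincampoix. Deterministic differential games under probability knowledge of initial condition. \emph{Int. Game Theory Rev.}, 10, 2008.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{FK} J. Feng and T. G. Kurtz. \emph{Large Deviations for Stochastic Processes}. American Mathematical Society, 2006.

\bibitem{Forges} F. Forges. Infinitely repeated games of incomplete information: symmetric case with random signals. \emph{Int. J. Game Theory}, 11, 1982.

\bibitem{JQ} C. Jimenez and M. Quincampoix. Hamilton Jacobi Isaacs equations for differential games with asymmetric information on probabilistic initial condition. \emph{J. Math. Anal. Appl.}, 457, 2018.

\bibitem{KZ} E. Kohlberg and S. Zamir. Repeated games of incomplete information: the symmetric case. \emph{Ann. Statist.}, 2, 1974.

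\bibitem{KS} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{Sub} A. I. Subbotin. \emph{Generalized Solutions of First-Order PDEs}. Birkh\"auser, 1995.

\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{Wu18} X. Wu. Existence of value for a differential game with incomplete information and revealing. \emph{SIAM J. Control Optim.}, 56, 2018.

\bibitem{Wu21} X. Wu. Differential games with incomplete information and with signal revealing: the symmetric case. \emph{Dyn. Games Appl.}, 11, 2021.

\bibitem{Wu} X. Wu. A differential game with symmetric incomplete information on probabilistic initial condition and with signal revelation. arXiv:2512.24640, 2025.

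\end{thebibliography}
\end{document}
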